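\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\nor}{\mathsf{n}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{Estimating Monotone Index Models with Dense Coefficients:\\ Optimal Rates and a Sharp Dimension Threshold for Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a binary choice model has $p$ covariates with coefficients of order one, the norm $b$ of the coefficient vector grows like $\sqrt p$. The contraction condition behind the batch gradient descent (BGD) theory of Khan, Lan, Tamer and Yao then fails. We construct iterative estimators that adapt to any $b$, converge from any starting direction, and need no smoothness of the unknown error distribution. The first estimates the direction of the coefficients at rate $\sqrt{vp/n}+p/n$, where $v=\E\Var(y|X)$ is typically of order $1/b$. The second is asymptotically normal and comes with consistent standard errors. If $b$ grows like a power of $p$ and the covariate density is smooth enough, it requires only $pb/n\to0$. Lower bounds show that the rate and the order of this threshold cannot be improved, even with known error and covariate distributions. Over the whole cube of coefficients, inference is valid for $p=o(n^{2/3})$, whereas the BGD theory needs $p=o(n^{1/7})$.
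\end{abstract}

\section{Introduction}

The binary choice model is the most widely used monotone index model. It specifies
\begin{equation}\label{model}
y_i=I\left(X_i\T\beta_e^\star-u_i>0\right),\qquad \beta_e^\star=(1,\beta^{\star\mathrm T})\T,\quad\beta^\star\in\mathbb R^p,
\end{equation}
where the error $u_i$ is independent of $X_i=(X_{0,i},\dots,X_{p,i})\T$ and has an unknown distribution function $G$. The classical estimators of Han (1987), Ichimura (1993) and Klein and Spady (1993) optimize nonconvex criteria, which is hard when $p$ is large.

Khan, Lan, Tamer and Yao (2021), henceforth KLTY, replace this optimization by batch gradient descent (BGD), with $G$ re-estimated in every round. They allow $p\to\infty$ and take the coefficients in a cube, $\max_j|\beta_j^\star|\le B_0$. Their main result, Theorems 7--9 of that paper, concerns a sieve with $q$ terms. It gives an error bound of order at least $pq^2/\sqrt n$, and asymptotic normality under conditions that imply $p^7q^{10}/n\to0$. It assumes that $G$ is smooth and that the population update is a contraction on the whole parameter space (their Assumption 7).

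At a typical point of the cube, the signal strength $b=\|\beta_e^\star\|$ is of order $\sqrt p$. Most choice probabilities are then close to zero or one, and the contraction assumption fails (Remark \ref{rem:fail}). A theory for the whole cube must therefore be uniform in $b$.

Later semiparametric work has gone in other directions. Chen, Tamer and Yao (2026) give an online procedure. Khan, Tamer and Yao (2026) iterate on the unit sphere and derive convergence from monotonicity, through a covariance inequality of the kind used by Balabdaoui, Groeneboom and Hendrickx (2019). These papers study a fixed model. With increasing dimension, Fan, Han, Li and Zhou (2020) obtain the rate $\sqrt{p/n}$ for rank estimators, and normality when roughly $p^6/n\to0$. Lin, Su, Mou, Ding and Wainwright (2024) show that the jackknife gives normality of smooth parametric Z-estimators for $p$ almost as large as $n^{2/3}$. Their regularity constants must grow more slowly than any power of $n$, which excludes $b\asymp\sqrt p$ in that range.

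Related to our work is also a literature on logit and probit models with a strong signal. For Gaussian covariates, Kuchelmeister and van de Geer (2023) and Hsu and Mazumdar (2024) identify the rate $\sqrt{p/(nb)}+p/n$ for the direction, up to logarithms. Chardon, Lerasle and Mourtada (2024) show that the logit maximum likelihood estimator exists once $n$ exceeds a multiple of $pb$, remove the logarithms in that range, and bound the logistic risk for more general designs. See also Chen and Mazumdar (2026). These are error bounds for parametric fits, while the limit theory of Sur and Cand\`es (2019) keeps $b$ bounded. We know of no earlier limit distribution with both $p$ and $b$ diverging, even for known $G$.

This paper gives a theory that is uniform in $b$ and $G$, for covariates with an unknown distribution. The relevant quantity is the noise level $v=\E\Var(y|X)$, which is of order $1/b$ for a fixed nondegenerate $G$ with a finite mean. Theorem \ref{thm:rate} attains the rate $\sqrt{vp/n}+p/n$, with no logarithmic factor, in $O(\log(n/p))$ iterations. Our main result, Theorem \ref{thm:main}, gives normal inference on the direction with standard errors of order $\sqrt{v/n}$. For strong signals its only condition on the growth of $p$ is $pb/n\to0$. Theorem \ref{thm:lower} shows that both results are sharp in order. Throughout, $G$ may be discontinuous, and a rank condition at the true parameter replaces the contraction assumption. In exchange we assume sub-Gaussian covariates whose density is smooth along one direction, so our conditions and those of KLTY are not nested.

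Several of our tools are borrowed. The warm start is the Isotron of Kalai and Sastry (2009), analyzed here without a Lipschitz link. The main update is the gradient of a smoothed version of the criterion of Han (1987); pairwise updates are also used by Chen, Tamer and Yao (2026). That only observations near the current boundary matter is the idea behind localization in halfspace learning (Awasthi, Balcan and Long, 2017). Our bias correction is a generalized jackknife (Schucany, Gray and Owen, 1971) written as a polar form (Ramshaw, 1989). Independent subsamples are used for a similar purpose by Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026). The new observation that makes these tools work is Lemma \ref{lem:g}: the mean of the update stays smooth however steep $G$ is, while its variance shrinks with $v$.

\medskip
\noindent\textbf{Notation:} $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and a superscript $+$ denotes the Moore--Penrose inverse. The coordinate vectors of $\mathbb R^{p+1}$ are $\iota_0,\dots,\iota_p$. We put $\nor(w)=w/\|w\|$ and $\nor(0)=\iota_0$. A tilde marks an independent copy. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $C_0$ and $s$ below unless stated otherwise. Limits are taken along any sequence of models that satisfy the assumptions with the same $C_0$ and $s$. In particular $p$, $\beta^\star$ and $G$ may depend on $n$.

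\section{The Pairwise BGD Update}

We work with the direction $\ts=\beta_e^\star/b$ and the index $t=X\T\ts$. Let $F$ be the distribution function of $U=u/b$.

\begin{assumption}\label{a1}
The observations $(y_i,X_i)$, $i\le n$, are i.i.d.\ and follow \eqref{model}, with $u_i$ independent of $X_i$.
\end{assumption}

\begin{assumption}\label{a2}
There are a constant $C_0\ge1$ and an integer $s\ge2$ such that:
(i) $\E\exp\{(x\T X)^2/C_0^2\}\le2$ for every unit vector $x$;
(ii) for some vector $d$ with $d\T\ts=1$ and $\|d\|\le C_0$, the index $t$ has a conditional density $f(\cdot|W)$ given $W=X-td$ with $s-1$ continuous derivatives on $\mathbb R$, and
\[
\max_{0\le j\le s-1}\sup_t|f^{(j)}(t|W)|\le A(W),\qquad \E A(W)^4\le C_0 .
\]
\end{assumption}

Let $f$ be the density of $t$. Then $\E(y|X)=F(t)$ almost surely, and $v=\E[F(t)(1-F(t))]$. Define
\begin{gather*}
\Sigma(t)=f(t)^2\Var(X|t),\qquad H=\int\Sigma(t)\,dF(t),\\
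\varphi=f(t)\{y-F(t)\}\{X-\E(X|t)\},\qquad V=\E\varphi\varphi\T,\qquad \Omega=H^+VH^+ .
\end{gather*}
Note that $H\ts=0$.

\begin{assumption}\label{a3}
$x\T Hx\ge1/C_0$ for every unit vector $x\perp\ts$.
\end{assumption}

\begin{remark}\label{rem:design}
The estimators do not use $d$. If $b$ is bounded we may take $d=b\iota_0$. Assumption \ref{a2}(ii) then asks that $X_0$ have a smooth density given the other covariates, which may all be discrete.

For general $b$, split $X$ into a continuous block $X_c$ and a remainder. Suppose that $\|\ts_c\|\ge c$, and take $d=(\ts_c/\|\ts_c\|^2,0)$. It suffices that the conditional density $\pi$ of $X_c$ given the remainder be $s$ times continuously differentiable with $\E|\partial_d^j\pi/\pi|^4\le C$ for $j\le s$. Indeed $\sup|f^{(j-1)}(\cdot|W)|\le\int|f^{(j)}(\cdot|W)|=\E(|\partial_d^j\pi/\pi|\mid W)$. This covers conditionally Gaussian blocks with covariance bounded below, and their mixtures. It also covers independent coordinates with density proportional to $(1-x^2)^{4s}$ on $[-1,1]$, by induction on $j$ and Burkholder's inequality. It does not cover the uniform density, which has jumps.

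Assumption \ref{a3} is the usual rank condition at the truth. If $X\sim N(0,I)$, then $H=\E f(U)^2\,(I-\ts\theta^{\star\mathrm T})$, so it holds for any fixed $G$, uniformly in $b\ge1$.
\end{remark}

\begin{remark}\label{rem:fail}
At the truth, the matrix in Assumption 7 of KLTY has the quadratic form $\E[G'(bt)(x\T X)R_x]$, where $R_x$ is the residual from projecting $x\T X$ on the sieve. Let $G$ be fixed with a bounded density. Under Assumption \ref{a2}, H\"older's inequality bounds this form by $C\{\E G'(bt)^4\}^{1/4}$, which is at most a multiple of $b^{-1/4}$. So that assumption cannot hold with a fixed constant when $b\to\infty$.
\end{remark}

The first lemma relates $V$ to $v$, and $v$ to $b$.

\begin{lemma}\label{lem:v}
Suppose that Assumptions \ref{a1}--\ref{a3} hold, and let $x$ be a unit vector.

(i) $\|H\|\le C$ and $\E(x\T\varphi)^2+\E(x\T\varphi)^4\le Cv$. If $x\perp\ts$, then $x\T Vx\ge cv$.

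(ii) $c\,\E\min(|u-\wt u|,1)\le bv\le C\,\E|u-\wt u|$.
\end{lemma}

We now define the update. For a batch of $m\ge2p$ observations, put $h=\sqrt p/m$ and $K_h(z)=I(|z|\le h)/(2h)$, and let
\begin{equation}\label{g}
\wh\varphi_i(\theta)=\frac1{m-1}\sum_{j\ne i}K_h\big((X_i-X_j)\T\theta\big)(y_i-y_j)(X_i-X_j),\qquad g(\theta)=\frac1{2m}\sum_{i=1}^m\wh\varphi_i(\theta).
\end{equation}
Equivalently $g(\theta)=m^{-1}\sum_i\wh f_i(y_i-\wh G_i)X_i$, where $\wh f_i$ and $\wh G_i$ are the leave-one-out kernel density and regression estimates at $X_i\T\theta$. Thus $g$ is the kernel update of KLTY with the density weighting of Powell, Stock and Stoker (1989) and a very small bandwidth.

\begin{lemma}\label{lem:g}
Suppose that Assumptions \ref{a1}--\ref{a3} hold. Let $\theta=\alpha\ts+\Delta$ be nonrandom with $|\alpha-1|+\|\Delta\|\le c$, and put $\varrho=\|\Delta\|+h$.

(i) There are symmetric multilinear maps $T_j$, not depending on $\Delta$ or $m$, such that $\|T_j(x_1,\dots,x_j)\|\le C\prod_l\|x_l\|$ and
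\[
\Big\|\E g(\theta)+\alpha^{-2}H\Delta-\sum_{j=2}^{s-1}T_j(\Delta,\dots,\Delta)\Big\|\le C(\|\Delta\|^s+h).
\]

(ii) Write $g(\theta)-\E g(\theta)=(\alpha m)^{-1}\sum_i\varphi_i+R(\theta)$. For every unit vector $x$,
\[
m\,\E\{x\T R(\theta)\}^2+\E\{x\T(\wh\varphi_1(\theta)-\varphi_1/\alpha)\}^2\le C(\varrho+v/\sqrt p).
\]
In particular $\Var\{x\T g(\theta)\}\le C(v+\varrho)/m$.
\end{lemma}

All lemmas are proved in Appendix \ref{appA}, and all theorems in Appendix \ref{appB}.

\section{Adaptive BGD Estimation}

Lemma \ref{lem:g} suggests Newton steps based on $g$. These need a starting point near $\ts$ and an estimate of $H$. We first supply both and obtain the optimal rate. We then remove the bias that would otherwise limit the dimension in inference.

\subsection{The ABGD Estimator}

Take $J$ disjoint batches of size $m$ and any unit vector $w_1$. In round $j$, let $\wh G_i$ be the fitted values from the isotonic regression of $y_i$ on $X_i\T w_j$ in batch $j$. Set
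\begin{equation}\label{warm}
w_{j+1}=w_j+\frac1m\sum_{i\in\text{batch }j}(y_i-\wh G_i)X_i,\qquad e=\nor\Big(\sum_{j=1}^J\nor(w_j)\Big).
\end{equation}

\begin{lemma}\label{lem:warm}
If Assumptions \ref{a1}--\ref{a3} hold and $m\ge\max(p,2)$, then $\E\|e-\ts\|\le C\{1/J+(\log m)/m\}^{1/8}$.
\end{lemma}

Given a unit vector $e$, a bandwidth $\tau$ and a new batch of size $m$, put $m'=\lfloor m/2\rfloor$, $D_i=X_{2i}-X_{2i-1}$ and $\Pi=I-ee\T$. Define
\begin{equation}\label{hess}
\wh H=\frac1{2\tau^2m'}\sum_{i=1}^{m'}(y_{2i}-y_{2i-1})\sgn(D_i\T e)\,I(|D_i\T e|\le\tau)\,D_iD_i\T,\qquad M=(\Pi\wh H\Pi)^+ .
\end{equation}
The Newton iterates will lie in the hyperplane $\{\theta:e\T\theta=1\}$. Their target is $\alpha\ts$, where $\alpha=1/(e\T\ts)$.

\begin{lemma}\label{lem:hess}
Suppose that Assumptions \ref{a1}--\ref{a3} hold.

(i) If $e$ is nonrandom, $\|e-\ts\|\le\tau\le c$ and $\tau^6\ge p/m$, then $\E\|\wh H-H\|\le C\tau$.

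(ii) If $\|e-\ts\|+\|\wh H-H\|\le\epsilon\le c$, then $|\alpha-1|\le\|e-\ts\|^2$, $\|M\|\le C$ and $\|(I-\alpha^{-2}MH)\Pi\|\le C\epsilon$. Moreover $\|Ma-H^+a\|\le C\epsilon$ for every unit vector $a\perp\ts$.
\end{lemma}

The \emph{adaptive BGD} (ABGD) estimator splits the sample into three parts of size $\lfloor n/3\rfloor$. With $J=\lfloor\log_2(n/(6p))\rfloor$ and $\tau=J^{-1/10}$, it proceeds as follows.
\begin{enumerate}
\item Compute $e$ by \eqref{warm} on the first part, with $m=\lfloor n/(3J)\rfloor$.
\item Compute $M$ by \eqref{hess} on the second part.
\item Set $\theta^{(0)}=e$. For $j=1,\dots,J$, evaluate $g$ on a new batch of size $2^jp$ from the third part. Let $\theta^{(j)}$ be the projection of $\theta^{(j-1)}+Mg(\theta^{(j-1)})$ on $\mathcal C=\{\theta:e\T\theta=1,\ \|\theta-e\|\le2\tau\}$. Return $\wh\theta_A=\nor(\theta^{(J)})$.
\end{enumerate}
All tuning parameters are functions of $n$ and $p$ alone.

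\begin{theorem}\label{thm:rate}
Suppose that Assumptions \ref{a1}--\ref{a3} hold with $s=2$ and that $p/n\to0$. Then, for any starting direction,
\[
\|\wh\theta_A-\ts\|=O_p\left(\sqrt{\frac{vp}{n}}+\frac pn\right).
\]
\end{theorem}

The theorem includes the noiseless case $v=0$. For $b\asymp\sqrt p$ and a fixed $G$ with a finite mean, the rate is $p^{1/4}/\sqrt n+p/n$.

\subsection{The DBGD Estimator}

A Newton step from a point at distance $r$ from the truth leaves a nonlinear term of order $r^2$, which may exceed the standard error $\sqrt{v/n}$. We avoid it by combining independent starting points. Let $k=s-1$. For a nonempty set $S\subseteq\{1,\dots,k\}$, put $c_S=(-1)^{k-|S|}|S|^k/k!$ and $\bar\theta_S=|S|^{-1}\sum_{l\in S}\theta_l$. Define
\begin{equation}\label{jack}
\mathcal J(\theta_1,\dots,\theta_k)=\sum_Sc_S\left\{\bar\theta_S+Mg(\bar\theta_S)\right\}.
\end{equation}
For $s=2$ this is an ordinary Newton step. In general, the following polarization identity replaces each power of one error by a product of different errors.

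\begin{lemma}\label{lem:polar}
We have $\sum_Sc_S=1$. If $T$ is $j$-linear and $1\le j\le k$, then $\sum_Sc_ST(\bar\Delta_S,\dots,\bar\Delta_S)$ is the average of $T(\Delta_{l_1},\dots,\Delta_{l_j})$ over all $j$-tuples of distinct indices.
\end{lemma}

The \emph{debiased BGD} (DBGD) estimator is defined as follows. Let $L=6k$, take $n$ even, and split the sample into halves. Divide the first half into $2+k+k^2+\dots+k^L$ blocks of equal size $m\asymp n$, discarding any remainder. Each block is used once.
\begin{enumerate}
\item Let $e$ be the ABGD estimator on one block. Compute $M$ by \eqref{hess} on a second block, with $\tau=(p/m)^{1/6}$.
\item An estimator of level $0$ is $\wh\theta_A/(e\T\wh\theta_A)$, with $\wh\theta_A$ computed on a new block. An estimator of level $\ell\ge1$ is \eqref{jack} applied to $k$ estimators of level $\ell-1$ built from disjoint blocks. It evaluates $g$ on a new block if $\ell<L$, and on the entire second half if $\ell=L$.
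\item Compute one estimator of level $L$. Compute also $\wh\Omega=M\wh VM$, where $\wh V$ is the average of $\wh\varphi_i(e)\wh\varphi_i(e)\T$ with the second half as the batch.
\item As in Schick (1986), exchange the halves and compute a second estimator of level $L$. Let $\wh\theta$ be the normalized average of the two, and put $\wh\beta_j=\wh\theta_j/\wh\theta_0$ for $j=1,\dots,p$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{a1}--\ref{a3} hold, that $p\to\infty$, and that
\begin{equation}\label{cond}
\frac{p}{nv}\to0,\qquad p\left(\frac{vp}{n}\right)^{s-1}\to0 .
\end{equation}

(i) We have $\|\wh\theta-\ts\|=O_p(\sqrt{vp/n})$. For any nonrandom unit vectors $a\perp\ts$, we have $a\T\Omega a\asymp v$ and
\[
a\T(\wh\theta-\ts)=\frac1n\sum_{i=1}^na\T H^+\varphi_i+o_p\big(\sqrt{v/n}\big),\qquad \frac{\sqrt n\,a\T(\wh\theta-\ts)}{\sqrt{a\T\Omega a}}\to_dN(0,1).
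\]

(ii) For the same vectors, $a\T\wh\Omega a/a\T\Omega a\to_p1$.

(iii) Suppose also that $vb^2/n\to0$. Then $b\wh\theta_0\to_p1$. For any nonrandom nonzero $\rho\in\mathbb R^p$, with $\wh a=(-\rho\T\wh\beta,\rho\T)\T$,
\[
\frac{\sqrt n\;\wh\theta_0\,\rho\T(\wh\beta-\beta^\star)}{\sqrt{\wh a\T\wh\Omega\wh a}}\to_dN(0,1).
\]
\end{theorem}

The conditions simplify when the error distribution is fixed.

\begin{corollary}\label{cor}
Suppose that Assumptions \ref{a1}--\ref{a3} hold, $p\to\infty$, and $G$ is fixed and nondegenerate. All conclusions of Theorem \ref{thm:main} hold in each of the following cases.

(i) $\E|u|<\infty$, $b\ge c\,p^{1/(2s-2)}$, and $pb/n\to0$.

(ii) $s=3$, $\max_j|\beta_j^\star|\le B_0$ for a constant $B_0$, and $p=o(n^{2/3})$.
\end{corollary}

In case (i), the standard error of a bounded coefficient is of order $\sqrt{b/n}$. Dense coefficients, $b\asymp\sqrt p$, need only $s=2$, so plain Newton steps suffice up to $p=o(n^{2/3})$. Case (ii) covers every point of the cube with a single procedure and no moment condition on $u$.

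\begin{remark}
After sorting the index, isotonic regression takes linear time and \eqref{g} can be evaluated by running sums. Both estimators therefore take $O(np^2+n\log n)$ operations for fixed $s$. The first half is cut into eight blocks when $s=2$. That number grows very quickly with $s$, and we have not tried to minimize it. The matrix $\Omega$ has the form found by Sherman (1993) for the rank estimator. We do not claim that it is efficient.
\end{remark}

\section{Lower Bounds}

We now show that neither theorem can be improved in order, even in a parametric submodel. Let $X\sim N(0,I)$ and let $u$ be standard logistic. Then Assumptions \ref{a1}--\ref{a3} hold for every $s$, with $d=\ts$ and uniformly in $\beta^\star$, and $v\asymp1/b$. For $b_0\ge1$ define
\[
\mathcal B(b_0)=\Big\{\beta\in\mathbb R^p:\ b_0\le\sqrt{1+\|\beta\|^2}\le2b_0,\ \ \max_j|\beta_j|\le2b_0/\sqrt p\Big\}.
\]
This set lies in the cube whenever $b_0\le B_0\sqrt p/2$.

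\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, in this submodel, for all $2\le p\le n$, all $b_0\ge1$ and all estimators $\check\theta$ and $\check\beta$,
\begin{align}
\sup_{\beta^\star\in\mathcal B(b_0)}P\left\{\|\check\theta-\ts\|\ge c\left(\sqrt{\frac p{nb_0}}+\frac pn\right)\right\}&\ge\frac15,\label{low1}\\
\max_{j\le p}\sup_{\beta^\star\in\mathcal B(b_0)}P\left\{|\check\beta_j-\beta_j^\star|\ge c\sqrt{\frac{b_0}n}\left(1+\sqrt{\frac{pb_0}n}\right)\right\}&\ge\frac13.\label{low2}
\end{align}
\end{theorem}

Bound \eqref{low1} matches Theorem \ref{thm:rate}. Bounds of this form are due to Hsu and Mazumdar (2024), and we include it because it follows from the proof of \eqref{low2}.

Bound \eqref{low2} matches Corollary \ref{cor}. If $pb_0/n\to\infty$, no estimator has coordinate errors of order $\sqrt{b/n}$ uniformly over $j$ and $\mathcal B(b_0)$. Hence no estimator satisfies a normal approximation on that scale. Taking $b_0=B_0\sqrt p/2$ shows that such an approximation is impossible over the cube when $p/n^{2/3}\to\infty$.

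\section{Conclusions}

With many non-negligible coefficients, the effective sample size of a binary choice model is $nv$. Iterative estimators can adapt to it without knowing the error distribution. For strong signals they deliver normal inference as soon as $p$ is small relative to $nv$, and no method does so on the same scale when $p$ is large relative to $nv$. We have not settled the boundary case $p\asymp nv$, or whether the second condition in \eqref{cond} is needed when $b$ is small. The results are asymptotic, and the finite-sample cost of sample splitting remains to be studied.

\appendix
\section{Lemmas and Proofs}\label{appA}

We begin with identities used throughout. Put $D=X-\wt X$, $B=W-\wt W$, $A=A(W)$ and $\wt A=A(\wt W)$. Then $D=(t-\wt t\,)d+B$ and $B\T\ts=0$. By Assumption \ref{a2}(i), each moment of $x\T W$ and $x\T B$ is bounded uniformly over unit vectors $x$. We bound the norm of a vector expectation by testing it against such an $x$ and applying H\"older's inequality, so no factor of $p$ appears.

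Since $f(z)\E\{\chi(W)|t=z\}=\E\{f(z|W)\chi(W)\}$, we use the versions
\begin{equation}\label{versions}
f(z)=\E f(z|W),\qquad \Sigma(z)=\tfrac12\E\{f(z|W)f(z|\wt W)BB\T\}.
\end{equation}
Both are bounded and Lipschitz. Also $f(z)\E\{|x\T W|^j\,|\,t=z\}\le C$ for $j\le4$, and hence $\|\Sigma(z)\|\le Cf(z)$.

For bounded $\chi$ and real $\zeta$, Fubini's theorem gives
\[
\int\chi(z)\{F(z+\zeta)-F(z)\}\,dz=\zeta\int\!\!\int_0^1\chi(z-\lambda\zeta)\,d\lambda\,dF(z).
\]
In particular
\begin{gather}
\int|F(z+\zeta)-F(z)|\,dz=|\zeta|,\label{shift}\\
\int f(z|W)f(z+\zeta|\wt W)\{F(z)-F(z+\zeta)\}\,dz=-\zeta\,\omega(\zeta),\label{omega}
\end{gather}
where
\[
\omega(\zeta)=\int\!\!\int_0^1f(z-\lambda\zeta|W)\,f(z+(1-\lambda)\zeta|\wt W)\,d\lambda\,dF(z).
\]
Whatever $F$ is, Leibniz's rule and \eqref{versions} give
\begin{equation}\label{omegabound}
\sup_\zeta|\omega^{(j)}(\zeta)|\le A\wt A\quad(0\le j\le s-1),\qquad \E\{\omega(0)BB\T\}=2H .
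\end{equation}

Next let $\theta=\alpha\ts+\Delta$ with $|\alpha-1|+\|\Delta\|\le c$, so that $\gamma=d\T\theta=\alpha+d\T\Delta\in[1/2,2]$. Let $\kappa$ be uniform on $[-1,1]$ and independent of everything else, and put $\zeta=(B\T\Delta-h\kappa)/\gamma$. We have $D\T\theta=\gamma(t-\wt t\,)+B\T\Delta$. So at $\wt t=t+\zeta$ we have $D\T\theta=h\kappa$ and $D=B-\zeta d$. A change of variables gives
\begin{equation}\label{change}
\E\{K_h(D\T\theta)\chi(\wt t\,)\mid y,X,\wt W\}=\gamma^{-1}\E_\kappa\{f(t+\zeta|\wt W)\chi(t+\zeta)\},
\end{equation}
where $\chi$ may depend on $(y,X,\wt W)$. The variable $\zeta$ is a function of $(W,\wt W,\kappa)$ only, and each of its $L^j$ norms is $O(\|\Delta\|+h)$.

Finally we use a standard consequence of Bernstein's inequality and a $1/4$-net of the sphere (Vershynin, 2018, Theorem 2.8.1 and Section 4.4). If $(\xi_i,Z_i)$ are i.i.d., $|\xi_i|\le1$, and $Z_i\in\mathbb R^{p+1}$ has sub-Gaussian norm at most $C$, then
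\begin{equation}\label{matrix}
\E\Big\|\frac1m\sum_{i=1}^m\xi_iZ_iZ_i\T-\E\xi_1Z_1Z_1\T\Big\|\le C\left(\sqrt{p/m}+p/m\right).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:v}]
The bound on $H$ follows from \eqref{versions}. For $j=2,4$ we have $\E(|y-F(t)|^j\,|\,X)\le F(t)(1-F(t))$. Also $X-\E(X|t)=W-\E(W|t)$, and $f(t)^j\E(|x\T W|^j\,|\,t)\le C$. Hence $\E(x\T\varphi)^j\le Cv$.

Now let $x\perp\ts$. The function $x\T\Sigma(\cdot)x$ is bounded and has $F$-integral at least $1/C_0$. So the closed set $\mathcal T$ on which it is at least $1/(2C_0)$ satisfies $P(U\in\mathcal T)\ge2c_1$ for a constant $c_1>0$. Let $z_0\in\mathcal T$ be a median of $U$ given $U\in\mathcal T$. Then $P(U\le z_0)\ge c_1$ and $P(U\ge z_0)\ge c_1$. By the Lipschitz property and $\|\Sigma\|\le Cf$, there is a constant $\eta\in(0,1]$ such that $x\T\Sigma(z)x\ge c$ and $f(z)\ge c$ for $|z-z_0|\le\eta$.

Let $\bar F(z)$ equal $F(z)$ for $z<z_0$ and $1-F(z)$ for $z>z_0$. Then $c_1\bar F\le F(1-F)\le\bar F$. Put
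\[
\mathcal I=\int_{|z-z_0|\le\eta}\bar F(z)\,dz=\E\min(|U-z_0|,\eta).
\]
Since $\bar F$ decreases away from $z_0$, it is at most $\mathcal I/\eta$ when $|z-z_0|>\eta$. Therefore $c\,\mathcal I\le v\le\int f\bar F\le C\mathcal I$, and
\[
x\T Vx=\int F(1-F)\,f\;x\T\Sigma x\;dz\ge c\,\mathcal I\ge cv.
\]
For (ii), $b\ge1$ and the triangle inequality give
\[
b\,\mathcal I\ge\E\min(|u-bz_0|,\eta)\ge\tfrac12\eta\,\E\min(|u-\wt u|,1).
\]
Conversely, $v\le C\int F(1-F)=C\,\E|u-\wt u|/(2b)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:g}]
Let $\psi=K_h(D\T\theta)(y-\wt y)D$. Then $2g(\theta)$ is the U-statistic with symmetric kernel $\psi$.

(i) By \eqref{change} and \eqref{omega},
\[
\E\psi=-\gamma^{-1}\E\{\zeta\,\omega(\zeta)(B-\zeta d)\}.
\]
Replace $\omega$ by its Taylor polynomial of degree $s-2$ at zero. By \eqref{omegabound} the error is $O(\varrho^s)$. Then replace $\zeta$ by $B\T\Delta/\gamma$, with error $O(h)$. This gives
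\[
\E\psi=-\sum_{j=0}^{s-2}\frac{1}{j!\,\gamma^{j+2}}\,\E\left\{\omega^{(j)}(0)(B\T\Delta)^{j+1}\left(B-\frac{B\T\Delta}{\gamma}d\right)\right\}+O(\|\Delta\|^s+h).
\]
Expand the powers of $1/\gamma=1/(\alpha+d\T\Delta)$ in $d\T\Delta$, and absorb all terms of degree at least $s$ in the remainder. The linear term is $-2\alpha^{-2}H\Delta$ by \eqref{omegabound}. Each other term is a bounded multiple of the expectation of $\omega^{(j)}(0)B$ or $\omega^{(j)}(0)d$ times a product of factors $B\T\Delta$ and $d\T\Delta$. By H\"older's inequality it is the diagonal of a multilinear map of norm at most $C$. Collecting terms by degree and symmetrizing proves (i).

(ii) Let $\bar\psi=\E(\psi|y,X)$, and let $\wt\E$ integrate over $(\wt W,\kappa)$. By \eqref{change},
\[
\gamma\bar\psi=\wt\E\big[f(t+\zeta|\wt W)\{y-F(t+\zeta)\}(B-\zeta d)\big],\qquad \varphi=\wt\E\big[f(t|\wt W)\{y-F(t)\}B\big].
\]
Put $\Gamma=1+|x\T B|$ and $\delta_F=|F(t+\zeta)-F(t)|\le1$. By \eqref{shift}, $\E(\delta_F|W,\wt W,\kappa)\le A|\zeta|$. In direction $x$, the two integrands differ by at most $C\wt A\Gamma(|\zeta|+\delta_F)$. Jensen's inequality gives
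\[
\E\{x\T(\gamma\bar\psi-\varphi)\}^2\le C\,\E\{\wt A^2\Gamma^2(\zeta^2+A|\zeta|)\}\le C\varrho .
\]
The last step uses the Cauchy--Schwarz inequality and the independence of $A$ and $\wt A$. Since $|\gamma-\alpha|\le C\varrho$, we obtain
\begin{equation}\label{proj}
\E\{x\T(\bar\psi-\varphi/\alpha)\}^2\le C\varrho .
\end{equation}

Next, $K_h^2=K_h/(2h)$. At $\wt t=t+\zeta$, the conditional probability $P_\zeta$ that $y\ne\wt y$ is within $\delta_F$ of $P_0=2F(t)(1-F(t))$. By \eqref{change},
\[
2h\gamma\,\E(x\T\psi)^2=\E\big[f(t+\zeta|\wt W)\,P_\zeta\,\{x\T(B-\zeta d)\}^2\big].
\]
Setting $\zeta=0$ changes the integrand by at most $C\wt A\Gamma^2(|\zeta|+\zeta^2+\delta_F)$, whose mean is $O(\varrho)$. At $\zeta=0$ the right side equals $4\int F(1-F)\,x\T\Sigma x\,dz$. This is at most $Cv$ because $\|\Sigma\|\le Cf$. As $mh=\sqrt p$, we obtain
\begin{equation}\label{second}
\E(x\T\psi)^2/m\le C(v+\varrho)/\sqrt p .
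\end{equation}

By Hoeffding's decomposition, $g-\E g$ is $m^{-1}\sum_i(\bar\psi_i-\E\psi)$ plus a degenerate term whose variance in direction $x$ is at most $C\E(x\T\psi)^2/m^2$. Since $\E\varphi=0$, \eqref{proj} and \eqref{second} give the bound on $R$. Given observation $1$, $\wh\varphi_1$ is an average of $m-1$ i.i.d.\ terms with mean $\bar\psi_1$. So the same two inequalities give the bound on $\wh\varphi_1$. The variance bound follows from Lemma \ref{lem:v}(i).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:warm}]
Define the ranking loss $\mathcal R(w)=\E[\{F(t)-F(\wt t\,)\}_+I(D\T w\le0)]$.

\emph{Step 1: $\mathcal R(w)\ge c\|\nor(w)-\ts\|^2$ for every $w$.}
First let $w=\ts+\Delta$ with $\Delta\perp\ts$ small. Put $\gamma=1+d\T\Delta$ and $\xi=(-B\T\Delta)_+/\gamma$. By \eqref{omega}, \eqref{omegabound} and the symmetry of $\omega(0)$ in $(W,\wt W)$,
\[
\mathcal R(w)=\E\int_{-\xi}^0(-z)\,\omega(z)\,dz=\frac{\Delta\T H\Delta}{2\gamma^2}+O(\|\Delta\|^3).
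\]
So $\mathcal R(w)\ge c\|\Delta\|^2\ge c\|\nor(w)-\ts\|^2$ whenever $\|\Delta\|\le c_2$, for a constant $c_2>0$. By scale invariance, the claim holds on the cone of positive multiples of such $w$.

The integrand of $\mathcal R$ vanishes unless $D\T\ts>0$. Hence adding a positive multiple of $\ts$ to $w$ cannot increase $\mathcal R$. Any $w$ outside the cone and not parallel to $\ts$ can be moved to the boundary of the cone in this way, so $\mathcal R(w)\ge cc_2^2$. If $w$ is a nonpositive multiple of $\ts$, then $\mathcal R(w)$ is the maximum of $\mathcal R$, and the same bound holds. Since $\|\nor(w)-\ts\|\le2$, the claim follows.

\emph{Step 2: progress in one round.}
Condition on $w_j=w$, and put $z_i=X_i\T w$ and $\varepsilon_i=y_i-F(t_i)$. The isotonic fit $\wh G_i$ is a nondecreasing function of $z_i$ with values in $[0,1]$. It satisfies
\begin{equation}\label{iso}
\sum_i(y_i-\wh G_i)z_i\le0,\qquad \sum_i(y_i-\wh G_i)\chi(\wh G_i)=0\ \text{ for every function }\chi
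\end{equation}
(Robertson, Wright and Dykstra, 1988, Section 1.3).

Let $\bar t=1+\max_i|t_i|$, and let $q_i$ be $\inf\{z:F(z)\ge\wh G_i\}$ truncated to $[-\bar t,\bar t]$. For $|z|\le\bar t$, we have $q_i\le z$ if $F(z)\ge\wh G_i$, and $q_i\ge z$ otherwise. It follows that $\lambda_i=\{F(t_i)-\wh G_i\}(t_i-q_i)$ is nonnegative and that, for $0\le\eta\le1$,
\begin{equation}\label{lam}
\lambda_i\ge\eta\{F(t_i-\eta)-\wh G_i\}_+,\qquad \lambda_i\ge\eta\{\wh G_i-F(t_i+\eta)\}_+ .
\end{equation}
By the second part of \eqref{iso},
\[
(w_{j+1}-w_j)\T\ts=\frac1m\sum_i\lambda_i+\frac1m\sum_i\varepsilon_it_i-\frac1m\sum_i\varepsilon_iq_i .
\]
The middle term has mean zero. For the last term, order the batch by $z_i$, breaking ties by $i$. The $q_i$ are then nondecreasing. Summation by parts bounds $|\sum_i\varepsilon_iq_i|$ by $3\bar t$ times the largest absolute partial sum of the $\varepsilon_i$. Given the covariates, Doob's inequality bounds the mean of that maximum by $\sqrt m$. Also $\E\bar t\le C\sqrt{\log m}$.

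If $z_1\le z_2$, then $\wh G_1\le\wh G_2$. So \eqref{lam} gives
\[
\lambda_1+\lambda_2\ge\eta\{F(t_1-\eta)-F(t_2+\eta)\}_+I(z_1\le z_2).
\]
Take expectations and use exchangeability, \eqref{shift} and $f\le C$. This gives $2\E\lambda_1\ge\eta\{\mathcal R(w)-C\eta\}$, where we may take $C\ge1$. The choice $\eta=\mathcal R(w)/(2C)$ and Step 1 yield
\begin{equation}\label{progress}
\E\{(w_{j+1}-w_j)\T\ts\mid w_j\}\ge c\|\nor(w_j)-\ts\|^4-C\sqrt{(\log m)/m}.
\end{equation}

\emph{Step 3: summation.}
By the first part of \eqref{iso} and $|y_i-\wh G_i|\le1$,
\[
\|w_{j+1}\|^2\le\|w_j\|^2+\|w_{j+1}-w_j\|^2\le\|w_j\|^2+\Big\|\frac1m\sum_iX_iX_i\T\Big\|.
\]
Hence $\E\|w_{J+1}\|^2\le CJ$ by \eqref{matrix}. Summing \eqref{progress} over $j$ gives
\[
\frac1J\sum_{j=1}^J\E\|\nor(w_j)-\ts\|^4\le C\left\{J^{-1/2}+\sqrt{(\log m)/m}\right\}.
\]
The lemma follows from Jensen's inequality and $\|\nor(w)-\ts\|\le2\|w-\ts\|$.
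\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hess}]
(i) Apply \eqref{change} and \eqref{omega} with $\theta=\ts+(e-\ts)$ and bandwidth $\tau$. For a unit vector $x$,
\[
x\T(\E\wh H)x=-\frac1{\tau\gamma}\E\big[\sgn(\kappa)\,\zeta\,\omega(\zeta)\{x\T(B-\zeta d)\}^2\big].
\]
Here $\zeta$ is $O(\tau)$ in each $L^j$. So replacing $\omega(\zeta)\{x\T(B-\zeta d)\}^2$ by its value at $\zeta=0$ changes the right side by $O(\tau)$. Since $\E_\kappa\{-\sgn(\kappa)\zeta\}=\tau/(2\gamma)$, we get
\[
x\T(\E\wh H)x=\gamma^{-2}x\T Hx+O(\tau)=x\T Hx+O(\tau).
\]
By \eqref{matrix}, $\E\|\wh H-\E\wh H\|\le C\tau^{-2}\sqrt{p/m}\le C\tau$.

(ii) The bound on $\alpha$ follows from $e\T\ts=1-\|e-\ts\|^2/2$. A unit vector $x\perp e$ has $|x\T\ts|\le\epsilon$, so $x\T\wh Hx\ge(1-\epsilon^2)/C_0-\epsilon\ge c$. Thus $\|M\|\le C$ and $M\wh H\Pi=\Pi$. This gives $\|MH\Pi-\Pi\|\le C\epsilon$, and hence the third bound. Finally let $x=H^+a$. Then $Hx=a$, $\|x\|\le C_0$ and $x\perp\ts$, so $\|x-\Pi x\|\le C\epsilon$. Therefore $Ma=MH\Pi x+O(\epsilon)=x+O(\epsilon)$.
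\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:polar}]
By multilinearity,
\[
|S|^kT(\bar\Delta_S,\dots,\bar\Delta_S)=\sum_{(l_1,\dots,l_k)\in S^k}T(\Delta_{l_1},\dots,\Delta_{l_j}).
\]
Multiply by $(-1)^{k-|S|}/k!$ and sum over $S$. By inclusion--exclusion, a tuple receives weight $1/k!$ if it is a permutation of $(1,\dots,k)$, and weight zero otherwise. The same argument with $j=0$ and $T=1$ gives $\sum_Sc_S=1$.
\end{proof}

\section{Proofs of Theorems}\label{appB}

\subsection*{Proof of Theorem \ref{thm:rate}}
\begin{proof}
Since $p/n\to0$, we have $J\to\infty$. The batches in the first step eventually have size at least $\max(p,J^2)$. So Lemma \ref{lem:warm} gives $\E\|e-\ts\|\le CJ^{-1/8}=o(\tau)$. By Markov's inequality and Lemma \ref{lem:hess}(i), with probability tending to one,
\[
\|e-\ts\|\le\tau\qquad\text{and}\qquad\|\wh H-H\|\le\sqrt\tau .
\]
Condition on such a pair $(e,\wh H)$. By Lemma \ref{lem:hess}(ii), $\alpha\ts\in\mathcal C$. Hence $\Delta^{(j)}=\theta^{(j)}-\alpha\ts$ is orthogonal to $e$ and has norm at most $4\tau$. Projection on the convex set $\mathcal C$ does not increase the distance to $\alpha\ts$.

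Put $m_j=2^jp$ and $r_j=\sqrt{vp/m_j}+p/m_j$. The bandwidth in round $j$ is at most $p/m_j$. For large $n$, Lemmas \ref{lem:g}(i) and \ref{lem:hess}(ii) show that the conditional mean of $\Delta^{(j-1)}+Mg(\theta^{(j-1)})$ has norm at most $\|\Delta^{(j-1)}\|/8+Cp/m_j$. Let $a_j=(\E\|\Delta^{(j)}\|^2)^{1/2}$. Summing the variance bound of Lemma \ref{lem:g}(ii) over coordinates gives
\[
a_j\le\frac{a_{j-1}}8+\frac{Cp}{m_j}+C\sqrt{\frac{p\,(v+a_{j-1}+p/m_j)}{m_j}}\le\frac{a_{j-1}}4+Cr_j .
\]
Since $a_0\le r_0$ and $r_{j-1}\le2r_j$, induction gives $a_j\le Cr_j$. Finally $m_J>n/12$ and $\|\wh\theta_A-\ts\|\le2\|\Delta^{(J)}\|$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}
\begin{proof}
Put $r=\sqrt{vp/n}$ and $\sigma=\sqrt{v/n}$. Outside the calls to ABGD, every batch has size of order $n$. So $h\asymp\sqrt p/n$ and $\tau\asymp(p/n)^{1/6}$. Condition \eqref{cond} implies
\begin{equation}\label{orders}
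nv\to\infty,\quad \tau\to0,\quad p/n=o(r),\quad r=o(v),\quad r=o(\tau),\quad h+r^s+\tau^Lr=o(\sigma).
\end{equation}
For the last term, note that $(\tau^Lr/\sigma)^2\asymp p(p/n)^{2k}=\{p/(nv)\}^k\cdot p(vp/n)^k$.

Steps 1--3 concern one of the two runs. The error of an estimator $\theta$ of any level means $\Delta=\theta-\alpha\ts$. It is orthogonal to $e$, because $\sum_Sc_S=1$ and $e\T M=0$.

\emph{Step 1: Euclidean bounds.}
By Theorem \ref{thm:rate}, $\|e-\ts\|$ and all errors of level $0$ are $O_p(r)$. By Lemma \ref{lem:hess}, $\|\wh H-H\|=O_p(\tau)$, and $\|M\|\le C$ with probability tending to one. Suppose that the inputs of \eqref{jack} have errors $O_p(r)$. Given these inputs and $(e,\wh H)$, Lemma \ref{lem:g} shows that each $g(\bar\theta_S)$ has a mean of norm $O_p(r)$ and total variance $O_p(pv/n)=O_p(r^2)$. By induction, all errors are $O_p(r)$.

The number of estimators is fixed. So, for a large constant $\Lambda$, the limiting probability of the following event is as close to one as we wish: $\|e-\ts\|\le\Lambda r$, $\|\wh H-H\|\le\Lambda\tau$, and all errors have norm at most $\Lambda r$. It therefore suffices to bound the remainders on this event for each fixed $\Lambda$. From now on, constants may depend on $\Lambda$. Expectations are conditional on a pair $(e,\wh H)$ that satisfies the first two inequalities.

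\emph{Step 2: bounds in a fixed direction.}
For an estimator with error $\Delta$, let $\chi$ be the indicator that it, and all lower-level estimators used to build it, have errors of norm at most $\Lambda r$. Let $\eta_\ell$ be the largest value of
\[
\sup_{\|x\|=1}\big[\E\{(x\T\Delta)^2\chi\}\big]^{1/2}
\]
over the estimators of level $\ell$. Clearly $\eta_0\le\Lambda r$.

Consider an estimator of level $\ell\ge1$. The pairs $(\Delta_l,\chi_l)$, $l\le k$, of its inputs are independent, and $\chi\le\bar\chi=\chi_1\cdots\chi_k$. Write $\Delta=\mathcal D+\mathcal N$, where $\mathcal D$ is the mean of $\Delta$ given the inputs. On $\{\bar\chi=1\}$, Lemmas \ref{lem:g}(i) and \ref{lem:polar} give
\[
\mathcal D=(I-\alpha^{-2}MH)\Pi\,\frac1k\sum_{l=1}^k\Delta_l+\sum_{j=2}^k\ \operatorname*{ave}_{l_1,\dots,l_j\text{ distinct}}MT_j(\Delta_{l_1},\dots,\Delta_{l_j})+O(r^s+h).
\]
Fix a unit vector $x$, multiply by $\bar\chi x\T$, and take $L^2$ norms. The first term contributes at most $C\tau\eta_{\ell-1}$, by Lemma \ref{lem:hess}(ii). For $j\ge2$ we can write
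\[
\bar\chi\,x\T MT_j(\Delta_{l_1},\dots,\Delta_{l_j})=\chi_{l_1}Z\T\Delta_{l_1},
\]
where $Z$ depends only on the other inputs and $\|Z\|\le Cr^{j-1}$. Conditioning on $Z$ bounds the $L^2$ norm of this term by $Cr\eta_{\ell-1}$. Hence
\begin{equation}\label{drift}
\big[\E\{(x\T\mathcal D)^2\bar\chi\}\big]^{1/2}\le C\tau\eta_{\ell-1}+C(r^s+h).
\end{equation}
By Lemma \ref{lem:g}(ii) and \eqref{orders}, $\E\{(x\T\mathcal N)^2\bar\chi\}\le C\sigma^2$. Thus $\eta_\ell\le C\tau\eta_{\ell-1}+C\sigma$, and so
\begin{equation}\label{weak}
\eta_\ell\le C(\tau^\ell r+\sigma),\qquad 0\le\ell\le L .
\end{equation}

\emph{Step 3: the last level.}
Let $\ell=L$. By \eqref{drift}, \eqref{weak} and \eqref{orders}, the $L^2$ norm of $\bar\chi\,a\T\mathcal D$ is at most $C(\tau^Lr+\tau\sigma+r^s+h)=o(\sigma)$. Let $\bar\varphi$ be the average of $\varphi_i$ over the second half. Then
\[
a\T\mathcal N=\alpha^{-1}(Ma)\T\bar\varphi+\sum_Sc_S(Ma)\T R(\bar\theta_S).
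\]
By Lemma \ref{lem:g}(ii), the second moment of the last sum on $\{\bar\chi=1\}$ is at most $C(r+h+v/\sqrt p)/n$. This is $o(\sigma^2)$ because $p\to\infty$. Also $\|\alpha^{-1}Ma-H^+a\|\le C\tau$. By Lemma \ref{lem:v}(i), replacing $\alpha^{-1}Ma$ by $H^+a$ therefore costs $O(\tau\sigma)$ in $L^2$. We conclude that
\[
a\T\Delta=a\T H^+\bar\varphi+o_p(\sigma).
\]

\emph{Step 4: proof of (i).}
The average of the two runs is $\bar\alpha\ts+\bar\Delta$, where $\bar\alpha\to_p1$ and $\|\bar\Delta\|=O_p(r)$. This gives the Euclidean bound, and shows that the norm of the average tends to one. Since $a\T\ts=0$, Step 3 gives the linear expansion. The vector $x=H^+a$ is orthogonal to $\ts$ and has $\|x\|\asymp1$. So Lemma \ref{lem:v}(i) gives $a\T\Omega a=x\T Vx\asymp v$. It also bounds the Lyapunov ratio:
\[
\frac{\E(x\T\varphi)^4}{n(x\T Vx)^2}\le\frac C{nv}\to0 .
\]
The central limit theorem completes the proof of (i).

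\emph{Step 5: proof of (ii).}
Let $x$ be any bounded vector that depends only on $(e,\wh H)$. Apply Lemma \ref{lem:g}(ii) to $e=\ts+(e-\ts)$. It shows that the average of $\{x\T(\wh\varphi_i(e)-\varphi_i)\}^2$ is $o_p(v)$. By Lemma \ref{lem:v}(i), the average of $(x\T\varphi_i)^2$ is $x\T Vx+O_p(\sqrt{v/n})=x\T Vx+o_p(v)$. Hence
\[
x\T\wh Vx=x\T Vx+o_p(v).
\]
For $x=Ma$ we have $x\T Vx=a\T\Omega a+O(\tau v)$, which proves (ii). For $x=M\iota_0$ we get $\iota_0\T\wh\Omega\iota_0=O_p(v)$.

\emph{Step 6: proof of (iii).}
By \eqref{weak}, $\iota_0\T\bar\Delta=O_p(\sigma)$. Since $\ts_0=1/b$ and $b\sigma\to0$, we get $b\wh\theta_0\to_p1$. Scale $\rho$ so that $a=(-\rho\T\beta^\star,\rho\T)\T$ is a unit vector. Then $a\perp\ts$ and $\wh\theta_0\,\rho\T(\wh\beta-\beta^\star)=a\T\wh\theta$. In particular $\rho\T(\wh\beta-\beta^\star)=O_p(b\sigma)=o_p(1)$, so $\wh a-a=o_p(1)\iota_0$. As $\wh\Omega$ is positive semidefinite, Step 5 gives
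\[
(\wh a\T\wh\Omega\wh a)^{1/2}=(a\T\wh\Omega a)^{1/2}+o_p(\sqrt v).
\]
Now (iii) follows from (i) and (ii).
\end{proof}

\subsection*{Proof of Corollary \ref{cor}}
\begin{proof}
Here constants may depend on $G$ and $B_0$. Lemma \ref{lem:v}(ii) gives $v\ge c/b$, so $p/(nv)\le Cpb/n$. In case (i) we also have $v\le C/b$. Then $vb^2/n\le Cb/n\to0$, and
\[
p(vp/n)^{s-1}=pv^{2s-2}\{p/(nv)\}^{s-1}\le C\{p/(nv)\}^{s-1}\to0 .
\]
In case (ii) we have $b\le C\sqrt p$ and $v\le1$. So $pb/n\le Cp^{3/2}/n$, $p(vp/n)^2\le p^3/n^2$ and $vb^2/n\le Cp/n$, all of which tend to zero.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Let $p'=\lfloor p/2\rfloor$, and let $\beta_e^\circ$ have zeroth coordinate one and all other coordinates equal to $\sqrt{(b_0^2-1)/p}$. For a small constant $c_3\le1/2$, put
\[
R=c_3\max\big\{\sqrt{pb_0/n},\ pb_0/n\big\}\le b_0/2,\qquad \delta=R/\sqrt{2p'}\le b_0/\sqrt p .
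\]
Draw $\varsigma$ uniformly from $\{-1,1\}^{p'}$, and set
\[
\beta_e^\star=\beta_e^\circ+\delta\sum_{j=1}^{p'}\varsigma_j(\iota_{2j}-\iota_{2j-1}).
\]
The perturbation has norm $R$ and is orthogonal to $\beta_e^\circ$. So $b^2=b_0^2+R^2$ and $\beta^\star\in\mathcal B(b_0)$. Given $\varsigma$, we have $X\T\beta_e^\star=z+w$, where $z=X\T\beta_e^\circ\sim N(0,b_0^2)$ and $w\sim N(0,R^2)$ are independent. The density of $z$ is at most $1/b_0$.

Let $G$ be the logistic distribution function. Let $Q$ be the law under which $X\sim N(0,I)$ and $P(y=1|X)=G(z/\max(R,1))$. It does not depend on $\varsigma$. We bound the Kullback--Leibler divergence $\mathrm{KL}$ of the law of one observation from $Q$.

If $R\le1$, Taylor's formula and $\int G'=1$ give
\[
\mathrm{KL}=\E\Big\{w^2\int_0^1\lambda\,G'(z+\lambda w)\,d\lambda\Big\}\le\frac{R^2}{2b_0}.
\]
If $R>1$, we use $\mathrm{KL}\le\E\{-\log Q(y|X)\}$. Since $y\ne I(z>0)$ implies $|z|\le|w-u|$,
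\[
\mathrm{KL}\le\E\log\{1+\exp(-|z|/R)\}+\E\Big\{\frac{|z|}RI(|z|\le|w-u|)\Big\}\le\frac{2R}{b_0}+\frac{\E(w-u)^2}{Rb_0}\le\frac{CR}{b_0}.
\]
Therefore the mutual information between $\varsigma$ and the sample is at most $Cn\min(R^2,R)/b_0\le Cc_3p'$.

Let $I_j$ be the mutual information between $\varsigma_j$ and the sample. The signs are independent, so $\sum_jI_j\le Cc_3p'$. By Pinsker's inequality, any guess of $\varsigma_j$ is wrong with probability at least $1/2-\sqrt{I_j/2}$. For $c_3$ small enough, the expected fraction of wrong guesses is thus at least $1/3$, whatever the rule.

Guess $\varsigma_j$ by the sign of $\check\beta_{2j}-\beta^\circ_{e,2j}$. For some $j$ this guess is wrong with probability at least $1/3$. When it is wrong, $|\check\beta_{2j}-\beta^\star_{2j}|\ge\delta\ge R/\sqrt p$. This proves \eqref{low2}.

Now guess $\varsigma_j$ by the sign of $\check\theta_{2j}-\check\theta_{2j-1}$. Since $\ts_{2j}-\ts_{2j-1}=2\delta\varsigma_j/b$, each wrong guess contributes at least $R^2/(p'b^2)$ to $\|\check\theta-\ts\|^2$. The fraction of wrong guesses has mean at least $1/3$, so it is at least $1/6$ with probability at least $1/5$. On that event $\|\check\theta-\ts\|\ge R/(2\sqrt6\,b_0)$. This proves \eqref{low1}.
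\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Awasthi, P., M.-F. Balcan and P. M. Long (2017). The power of localization for efficiently learning linear separators with noise. \emph{Journal of the ACM} 63.

Balabdaoui, F., P. Groeneboom and K. Hendrickx (2019). Score estimation in the monotone single-index model. \emph{Scandinavian Journal of Statistics} 46.

Chang, W. and A. K. Kuchibhotla (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Chardon, H., M. Lerasle and J. Mourtada (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

Chen, J. and A. Mazumdar (2026). Minimax optimal estimator and improved error rate for the MLE in logistic regression with Gaussian design. arXiv:2608.17260.

Chen, X., E. Tamer and Q. Yao (2026). Online learning in semiparametric econometric models. Working paper.

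Fan, Y., F. Han, W. Li and X.-H. Zhou (2020). On rank estimators in increasing dimensions. \emph{Journal of Econometrics} 214.

Han, A. K. (1987). Non-parametric analysis of a generalized regression model: the maximum rank correlation estimator. \emph{Journal of Econometrics} 35.

Hsu, D. and A. Mazumdar (2024). On the sample complexity of parameter estimation in logistic regression with normal design. \emph{Conference on Learning Theory}.

Ichimura, H. (1993). Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. \emph{Journal of Econometrics} 58.

Kalai, A. T. and R. Sastry (2009). The Isotron algorithm: high-dimensional isotonic regression. \emph{Conference on Learning Theory}.

Khan, S., X. Lan, E. Tamer and Q. Yao (2021). Estimating high dimensional monotone index models by iterative convex optimization. arXiv:2110.04388.

Khan, S., E. Tamer and Q. Yao (2026). SS-BGD: a sphere sieve batch gradient descent algorithm for selective-labels models. arXiv:2612.06149.

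Klein, R. W. and R. H. Spady (1993). An efficient semiparametric estimator for binary response models. \emph{Econometrica} 61.

Koltchinskii, V. and M. Li (2023). Functional estimation in high-dimensional and infinite-dimensional models. Preprint.

Kuchelmeister, F. and S. van de Geer (2023). Finite sample rates for logistic regression with small noise or few samples. arXiv:2305.15991.

Lin, L., F. Su, W. Mou, P. Ding and M. J. Wainwright (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Powell, J. L., J. H. Stock and T. M. Stoker (1989). Semiparametric estimation of index coefficients. \emph{Econometrica} 57.

Ramshaw, L. (1989). Blossoms are polar forms. \emph{Computer Aided Geometric Design} 6.

Robertson, T., F. T. Wright and R. L. Dykstra (1988). \emph{Order Restricted Statistical Inference}. Wiley.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. \emph{Annals of Statistics} 14.

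Schucany, W. R., H. L. Gray and D. B. Owen (1971). On bias reduction in estimation. \emph{Journal of the American Statistical Association} 66.

Sherman, R. P. (1993). The limiting distribution of the maximum rank correlation estimator. \emph{Econometrica} 61.

Sur, P. and E. J. Cand\`es (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{Proceedings of the National Academy of Sciences} 116.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\par}

\end{document}
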